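# Winner-takes-all learners need one spare hypothesis per input dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of Winner-takes-all learning assumes that a sufficiently expressive network outputs an optimal $K$-point quantizer of the conditional distribution at every input. Networks are continuous, and optimal quantizers in general are not. We determine how many hypotheses make up for this, for arbitrary conditional distributions that vary continuously over an input space of dimension $m$. Exactly $K+m$ are needed to stay within a bounded factor of the $K$-point optimum at every input. A factor $1+\varepsilon$ is reached with $O((K+m)\log(2/\varepsilon))$ hypotheses, whatever the output dimension. For large $K$, the required number has order $K\min\{m+1,\log(2/\varepsilon)\}$. We deduce an exact threshold for conditional density estimation, and show that each spare hypothesis lowers the failure probability of a Lipschitz predictor by one power of its Lipschitz constant.

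## 1. Introduction

When an input is compatible with several outputs, Winner-takes-all (WTA) training fits a network with several heads and updates only the head closest to the target (Guzman-Rivera et al., 2012; Lee et al., 2016). Rupprecht et al. (2017) interpreted the resulting *hypotheses* as an input-dependent quantizer. Letzelter et al. (2024) turned this quantizer into a conditional density estimator, Voronoi-WTA, and proved its consistency and its asymptotic quantization error.

These analyses treat each input separately, on the grounds that a large network can realize the best configuration at all inputs at once. But the heads of a network are continuous functions. They cannot exchange roles abruptly, or jump between competing optimal configurations, and no width or depth changes this. One can, however, add heads. How many does a network need to match the optimal $K$-point quantizer at every input?

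On an input space of dimension $m$, patching local solutions together takes $(m+1)K$ heads. We show that the true cost is additive at any fixed accuracy, and becomes multiplicative only in the limit of exact optimality.

Our contributions are the following.

1. We prove that $O((K+m)\log(2/\varepsilon))$ continuous heads come within a factor $1+\varepsilon$ of the optimum at every input. No assumption is made on the shape or smoothness of the distributions, or on the output dimension.
2. We prove that $K+m$ is the exact threshold for a bounded factor. We also prove that the logarithm is necessary, even when the input space is a simplex.
3. We derive the consequences for WTA density estimators and for predictors with a bounded Lipschitz constant.

## 2. Background

### 2.1. Winner-takes-all training and quantization

Let $\mathcal X$ be a compact metric space of covering dimension at most $m$. Examples are compact subsets of $m$-dimensional manifolds, in any ambient dimension. A *family* is a map $x\mapsto P_x$ from $\mathcal X$ to the probability measures on $\mathbb R^d$ with finite second moment, continuous for the Wasserstein distance $W_2$.

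The quantization error of a finite set $Z$ and its optimal value are
$$\mathcal R(Z,P)=\int\min_{z\in Z}\|y-z\|^2\,P(\mathrm dy),\qquad \mathcal R_K(P)=\min_{|Z|\le K}\mathcal R(Z,P).$$
An *$N$-head predictor* is a continuous map $f=(f_1,\dots,f_N):\mathcal X\to(\mathbb R^d)^N$. We also write $f(x)$ for the set of its hypotheses. WTA training minimizes the average of $\mathcal R(f(x),P_x)$ over the inputs.

### 2.2. Density estimators

Let $\gamma_k(x)\ge0$ be scores summing to one, and let $\varphi_h$ be the density of $\mathcal N(0,h^2I)$. Letzelter et al. (2024) study two estimators.

- *Kernel-WTA* is the mixture $\sum_k\gamma_k(x)\varphi_h(y-f_k(x))$.
- *Voronoi-WTA* restricts each kernel to the Voronoi cell of its hypothesis and renormalizes it.

We use closed cells, so coinciding hypotheses share a cell.

### 2.3. The number of hypotheses

**Definition.** Fix $K$, $m$ and $C\ge1$. We say that *$N$ heads achieve ratio $C$* if, for every $\mathcal X$ as above, every $d$, every family and every $\delta>0$, some $N$-head predictor satisfies
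$$\mathcal R(f(x),P_x)\le C\,\mathcal R_K(P_x)+\delta\qquad\text{for all }x\in\mathcal X.\tag{1}$$
The least such $N$ is denoted by $N(K,m,C)$.

If the $P_x$ have densities, then $\mathcal R_K(P_x)$ is bounded away from zero, and $\delta$ can be traded for an arbitrarily small increase of $C$.

Two natural restrictions leave $N(K,m,C)$ unchanged. We may allow only smooth positive densities, since Gaussian smoothing at scale $\sigma$ moves a family by at most $\sigma\sqrt d$. For Euclidean inputs, we may also require $f$ to be a ReLU network, by universal approximation.

## 3. Limitations of the expressivity assumption

For $K=1$, the conditional mean is optimal and continuous. For $K\ge2$, there are two obstacles.

**Modes can exchange places.** Let $x\in\mathbb R/\mathbb Z$, and let $P_x$ have two narrow modes at $\pm(\cos\pi x,\sin\pi x)$. A head that follows one mode around the circle comes back on the other one. Two continuous heads must therefore miss a mode somewhere.

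**Optimal quantizers can compete.** Let $x\in[0,1]$, and let the target consist of two independent labels with $K$ values each, one-hot encoded and scaled by $1-x$ and $x$. Near $x=0$ the hypotheses should encode the first label, and near $x=1$ the second. The first set of hypotheses cannot be given up until the second is almost entirely in place. We will see that high accuracy takes nearly $2K$ heads here.

With $m$ input parameters, $m+1$ unrelated quantizers can compete at a single input. An upper bound must handle this for distributions that have no identifiable modes.

## 4. Continuous placement of hypotheses

We build predictors by repeating two operations on the whole input space. Both proceed in rounds. In each round, $\mathcal X$ is cut into small tiles and one decision is taken per tile.

The tilings are chosen in general position, so that over $M$ rounds an input lies in at most $M+m$ tiles. The dimension is thus paid for once per operation, however many rounds it contains.

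### 4.1. Growing

In each round, a tile adds one hypothesis and reserves a fixed share of the error that this hypothesis removes. Its reservation avoids those of all earlier tiles that it meets.

**Proposition 4.1.** *If $n$ heads achieve ratio $C$, then for every $M\ge1$, $n+M+m$ heads achieve ratio*
$$1+\frac{K+m}{K+m+M}\,(C-1).$$

### 4.2. Pruning

In each round, a tile merges two hypotheses that have been left untouched by the earlier tiles that it meets.

**Proposition 4.2.** *If $K+s$ heads achieve ratio $C$ and $\lfloor s/4\rfloor>2m$, then $K+s-\lfloor s/4\rfloor+2m$ heads achieve ratio $16C$.*

Both propositions are proved in Appendix B.2.

### 4.3. Alternating the two operations

Growing can gain any constant factor with $O(K+m)$ heads, and pruning recovers these heads at the price of a fixed factor. Their composition is a contraction.

**Proposition 4.3.** *$39(K+m)$ heads achieve ratio $31$.*

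*Proof.* Put $k=K+m$, and suppose that $39k$ heads achieve ratio $C$. Apply Proposition 4.1 five times with $M=k$. Each application adds at most $2k$ heads, so $49k$ heads achieve ratio $1+(C-1)/32$.

Now apply Proposition 4.2 with $s=49k-K\ge48k$. It removes at least $12k-2m\ge10k$ heads. Hence $39k$ heads achieve ratio $(C+31)/2$.

The iteration can start from $C=(2m+1)^2$, by the independent construction of Appendix B.3. It converges to $31$. The limit is achieved, because $\mathcal R_K$ is bounded on each family and (1) allows a slack $\delta$. ∎

## 5. Theoretical properties

This section states the main results and indicates their proofs. The details are in Appendix B. Throughout, $K\ge2$ and $m\ge1$.

### 5.1. The cost of continuity is additive

**Proposition 5.1.**

1. *For every $C\ge1$, $N(K,m,C)\ge K+m$. Equality holds when $C\ge(2m+1)^2$.*
2. *For every $\varepsilon\in(0,1]$,*
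$$N(K,m,1+\varepsilon)\le\min\Big\{(m+1)K,\ \big(51+2\log_2\tfrac1\varepsilon\big)(K+m)\Big\}.$$

In particular, $N(K,m,C)$ has order $K+m$ for each fixed $C>1$, uniformly in $K$ and $m$.

The logarithmic bound follows from Proposition 4.3 and $\lceil\log_2(30/\varepsilon)\rceil$ applications of Proposition 4.1 with $M=K+m$. Each application halves $C-1$ and adds at most $2(K+m)$ heads. The bound $(m+1)K$ is proved in Appendix B.1.

The exact threshold rests on a connectivity property. In a Wasserstein ball centered at a measure with $K$ atoms, the measures with at most $K+m$ atoms form an $(m-1)$-connected set (Appendix B.3). The matching lower bound comes from the first example of Section 3 (Appendix B.4).

### 5.2. The price of high accuracy

**Proposition 5.2.** *For every $\varepsilon\in(0,1]$ and $1\le j\le m$,*
$$(j+1)\Big(1-(3j\varepsilon)^{\frac1{j+1}}\Big)\le\liminf_{K\to\infty}\frac{N(K,m,1+\varepsilon)}K\le\limsup_{K\to\infty}\frac{N(K,m,1+\varepsilon)}K\le\min\Big\{m+1,\ \ln\tfrac1\varepsilon+43\Big\}.$$
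*The lower bound holds for families on the $j$-dimensional simplex.*

Write $t=\ln(1/\varepsilon)$. The two sides match in three senses.

- For fixed $m$, both tend to $m+1$ as $\varepsilon\to0$, with $j=m$.
- If $m\ge t^2$, both equal $(1+o(1))t$ as $\varepsilon\to0$, with $j=\lfloor t^2\rfloor$.
- The lower and upper limits are always within universal factors of $\min\{m+1,\log(2/\varepsilon)\}$. For $t\ge20$, the choice $j=\min\{m,\lfloor t\rfloor\}$ gives a lower bound of at least $(j+1)/2$. For $t<20$, use $N\ge K$.

### 5.3. Conditional density estimation

**Proposition 5.3.**

1. *Let $N\ge N(K,m,C)$. For every family and all $h,\delta>0$, some Voronoi-WTA estimator $\hat P$ with $N$ continuous heads and continuous scores satisfies, at every input,*
$$W_2(\hat P_x,P_x)\le\sqrt{C\,\mathcal R_K(P_x)}+h\sqrt d+\delta.$$
2. *Let $P_x=Q_x*\mathcal N(0,\sigma^2I)$, where $Q$ is a family of measures with at most $K$ atoms. The atoms may merge and their weights may vanish. For every $\delta>0$, with $K+m$ continuous heads and continuous scores, Kernel-WTA attains $\sup_x\mathrm{KL}(P_x\|\hat P_x)\le\delta$. Voronoi-WTA attains $\ln(K+m)+\delta$.*
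3. *There is such a family $Q$ for which every Kernel-WTA, Voronoi-WTA or Gaussian mixture estimator with $K+m-1$ continuous locations satisfies*
$$\sup_x\mathrm{KL}(P_x\|\hat P_x)\ge\Big(\frac1K-o(1)\Big)\ln\frac1\sigma\qquad(\sigma\to0).$$
*This holds uniformly over all choices of scores, scales and covariances.*

Since $\sqrt{\mathcal R_K(P_x)}$ is the smallest $W_2$ error of any measure with $K$ atoms, the first part is an oracle inequality at every input.

### 5.4. Predictors with a bounded Lipschitz constant

With fewer than $m$ spare heads, failures may be unavoidable, but they can be confined to a small set. The next result gives its size.

**Proposition 5.4.** *Let $0\le j<m$.*

1. *Let $\mathcal X$ be a closed Riemannian $m$-manifold and let $N\ge N(K,j,C)$. For every family and $\delta>0$, there are $L$-Lipschitz $N$-head predictors, bounded uniformly in $L$, for which (1) holds outside a set of volume $O(L^{-(j+1)})$ as $L\to\infty$. This applies to $N=K+j$ and $C=(2j+1)^2$.*
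2. *There are such a manifold, a family with $\mathcal R_K\equiv0$ and a constant $c>0$ with the following property. For $L\ge1$, every $L$-Lipschitz predictor with $K+j$ heads has $\mathcal R(f(x),P_x)\ge c$ on a set of volume at least $cL^{-(j+1)}$.*

With $j$ spare heads, the failures thus contribute a term of order $L^{-(j+1)}$ to the averaged WTA loss, and this exponent is optimal.

## 6. Related work

**Multiple Choice Learning.** Rupprecht et al. (2017) and Letzelter et al. (2024) analyze minimizers over unrestricted functions of the input. Delattre et al. (2025) study conditional quantization through the averaged risk. Our results do not contradict these works. They measure what it costs to realize input-wise guarantees with a network.

**Discontinuities in set prediction.** The exchange of roles between outputs is known as the responsibility problem (Zhang et al., 2020; Hayes et al., 2023). Xiang and Li (2020) use the Borsuk–Ulam theorem to show that exactly four continuous heads are needed to output a quaternion for every rotation. Our lower bound $K+m$ is an argument of the same kind. For two separated modes, the number $m+2$ also appears as the coloring bound for free involutions (Aarts et al., 1996). These results concern finitely many prescribed outputs. The new points here are the upper bounds for arbitrary distributions and the dependence on the accuracy.

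**Clustering.** Kinetic and consistent clustering track solutions along a single time parameter (Durocher and Kirkpatrick, 2008; Lattanzi and Vassilvitskii, 2017). For a single distribution, our two operations descend from greedy coverage (Nemhauser et al., 1978; Hsu and Telgarsky, 2016) and reverse greedy deletion (Chrobak et al., 2006). Fritzke (2020) alternates insertion and deletion as a heuristic. Covers in general position are a classical tool of dimension theory. The lower bound in Proposition 5.2 combines independent partitions, as used by Feige (1998), with the argument of Knaster, Kuratowski and Mazurkiewicz (1929).

## 7. Limitations

The results concern what a network can represent. They do not show that gradient descent finds these predictors, and they do not bound the size of the backbone. Without a Lipschitz bound, $K$ heads can approach the optimal *averaged* loss, as Proposition 5.4 shows with $j=0$.

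The lower bounds use output dimensions $m+1$ and $(j+1)K$, and fewer heads may suffice when $d$ is small. We do not know whether $K+m$ heads achieve a ratio independent of $m$. The dependence on $\varepsilon$ is proved sharp only for large $K$.

## 8. Conclusion

Input-wise optimal quantization is in general out of reach for a network with $K$ heads. It is recovered up to a bounded factor with $K+m$ heads, and up to any fixed accuracy with $O(K+m)$ heads. This gives a reason to use more hypotheses than the target has modes, and ties their number to the intrinsic dimension of the inputs.

## References

- Aarts, J., Fokkink, R., Vermeer, H. Variations on a theorem of Lusternik and Schnirelmann. *Topology*, 1996.
- Chrobak, M., Kenyon, C., Young, N. The reverse greedy algorithm for the metric $k$-median problem. *Inform. Process. Lett.*, 2006.
- Delattre, B., Delattre, S., Vérine, A., Allauzen, A. Conditional distribution quantization in machine learning. arXiv:2502.07151, 2025.
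- Durocher, S., Kirkpatrick, D. Bounded-velocity approximation of mobile Euclidean 2-centres. *Int. J. Comput. Geom. Appl.*, 2008.
- Feige, U. A threshold of $\ln n$ for approximating set cover. *J. ACM*, 1998.
- Fritzke, B. Breathing $k$-means. Preprint, 2020.
- Guzman-Rivera, A., Batra, D., Kohli, P. Multiple choice learning: learning to produce multiple structured outputs. *NeurIPS*, 2012.
- Hatcher, A. *Algebraic Topology*. Cambridge University Press, 2002.
- Hayes, B., Saitis, C., Fazekas, G. The responsibility problem in neural networks with unordered targets. arXiv:2304.09499, 2023.
- Hsu, D., Telgarsky, M. Greedy bi-criteria approximations for $k$-medians and $k$-means. Preprint, 2016.
- Knaster, B., Kuratowski, C., Mazurkiewicz, S. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.*, 1929.
- Lattanzi, S., Vassilvitskii, S. Consistent $k$-clustering. *ICML*, 2017.
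- Lee, S., et al. Stochastic multiple choice learning for training diverse deep ensembles. *NeurIPS*, 2016.
- Letzelter, V., Perera, D., Rommel, C., Fontaine, M., Essid, S., Richard, G., Pérez, P. Winner-takes-all learners are geometry-aware conditional density estimators. *ICML*, 2024.
- Milnor, J., Stasheff, J. *Characteristic Classes*. Princeton University Press, 1974.
- Nemhauser, G., Wolsey, L., Fisher, M. An analysis of approximations for maximizing submodular set functions I. *Math. Program.*, 1978.
- Rupprecht, C., et al. Learning in an uncertain world: representing ambiguity through multiple hypotheses. *ICCV*, 2017.
- Xiang, S., Li, H. Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234, 2020.
- Zhang, Y., Hare, J., Prügel-Bennett, A. FSPool: learning set representations with featurewise sort pooling. *ICLR*, 2020.

## Organization of the Appendix

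Appendix A fixes the notation. Appendix B.1 collects general tools, and B.2 and B.3 prove the upper bounds. The lower bounds are in B.4, and the applications in B.5 and B.6.

## A. Notations

Write $e(Z,P)=\sqrt{\mathcal R(Z,P)}$ and $e_K(P)=\sqrt{\mathcal R_K(P)}$. Then $e(Z,P)$ is the $W_2$ distance from $P$ to the set of measures supported in $Z$. In particular, $e(Z,\cdot)$ and $e_K$ are $1$-Lipschitz.

Since $e_K$ is bounded on a family, the definition of achieving ratio $C$ is unchanged if (1) is replaced by
$$e(f(x),P_x)\le\sqrt C\,e_K(P_x)+\delta.$$

The set of probability measures on a finite set $A$ is $\Delta(A)$. Covering dimension at most $m$ means that every open cover has a finite open refinement in which each point lies in at most $m+1$ sets.

## B. Theoretical results

### B.1. Theoretical setup

Call a family *simple* if its input space is a finite simplicial complex $T$ of dimension at most $m$, and all its measures are supported in one finite set.

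**Lemma B.1 (Reduction).** *If $N$ heads achieve ratio $C$ for simple families, they achieve ratio $C$.*

*Proof.* Take a finite open cover $(U_v)$ of multiplicity at most $m+1$, and finitely supported measures $P_v$ with $W_2(P_x,P_v)\le\delta$ on $U_v$. Let $T$ be the nerve of the cover, and let $\pi:\mathcal X\to T$ be given by a partition of unity.

The family $P'_t=\sum_vt_vP_v$ on $T$ is simple. By convexity of $W_2^2$, we have $W_2(P_x,P'_{\pi(x)})\le\delta$. Composing a predictor for $P'$ with $\pi$ therefore increases the slack by at most $(1+\sqrt C)\delta$. ∎

The next lemma lets us count only the hypotheses in use at each input, without tracking which head carries them.

**Lemma B.2 (Relabeling).** *Let $a_1,\dots,a_n:\mathcal X\to\mathbb R^d$ be continuous. Let $E_1,\dots,E_n$ be closed sets such that each point lies in at most $N$ of them. Then some $N$-head predictor satisfies $a_i(x)\in f(x)$ whenever $x\in E_i$.*

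*Proof.* Identify multisets of $N$ numbers in $[1,n]$ with sorted $N$-tuples. For $I\subset\{1,\dots,n\}$ with $|I|\le N$, let $\Sigma_I$ be the space of multisets containing $I$. Adjoining $I$ is a continuous bijection onto $\Sigma_I$ from the compact convex set of sorted $(N-|I|)$-tuples. Hence $\Sigma_I$ is contractible.

Let $I(x)=\{i:x\in E_i\}$. For $v\in\mathcal X$, the set $U_v=\{x:I(x)\subset I(v)\}$ is an open neighborhood of $v$. Take a finite subcover and a partition-of-unity map $\pi$ to its nerve. For a simplex $\sigma$ of the nerve, put $I_\sigma=\bigcap_{v\in\sigma}I(v)$.

If $\tau$ is a face of $\sigma$, then $\Sigma_{I_\tau}\subset\Sigma_{I_\sigma}$. By contractibility, we can define a continuous map $g$ on the nerve, one skeleton at a time, with $g(\sigma)\subset\Sigma_{I_\sigma}$. The multiset $g(\pi(x))$ then contains $I(x)$.

Extend $i\mapsto a_i(x)$ piecewise linearly to $[1,n]$, and set $f_k(x)=a_{g_k(\pi(x))}(x)$. ∎

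As a first application, cover $\mathcal X$ by finitely many closed sets, with multiplicity at most $m+1$, on each of which $P_x$ varies by at most $\delta$. Give each set an optimal $K$-point quantizer for one of its points. Lemma B.2 yields
$$N(K,m,1)\le(m+1)K.\tag{2}$$

**Lemma B.3 (Scores).** *For every predictor $f$ and $\delta>0$, there are continuous scores such that $Q_x=\sum_k\gamma_k(x)\delta_{f_k(x)}$ satisfies $W_2(P_x,Q_x)\le e(f(x),P_x)+\delta$.*

*Proof.* Send $y$ to $f_k(x)$ with probability proportional to
$$\big(\delta+\operatorname{dist}(y,f(x))-\|y-f_k(x)\|\big)_+.$$
The normalizing sum is at least $\delta$, so these probabilities are bounded Lipschitz functions of $(y,f(x))$. Their integrals $\gamma_k(x)$ against $P_x$ are continuous. Each $y$ travels at most $\operatorname{dist}(y,f(x))+\delta$. ∎

**Lemma B.4 (Tilings).** *Let $T$ be a finite Euclidean simplicial complex of dimension at most $m$, let $M\ge1$ and let $\rho>0$. There are finite covers $\mathcal C_1,\dots,\mathcal C_M$ of $T$ by nonempty closed tiles of diameter at most $\rho$, with two properties.*

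1. *If $x$ lies in $n_i(x)$ tiles of $\mathcal C_i$, then $\sum_i(n_i(x)-1)\le m$.*
2. *Each tile of $\mathcal C_i$ meets at most $i-1+m$ tiles of $\mathcal C_1,\dots,\mathcal C_{i-1}$.*

*Proof.* We construct the covers in order and maintain the following invariant. For each simplex $\sigma$ and all nonempty subfamilies $J_l\subset\mathcal C_l$, $l\le i$, the points of $\sigma$ common to all these tiles lie in an affine subspace of dimension at most $m-\sum_l(|J_l|-1)$. A negative dimension means the empty set. The invariant implies property 1.

By Lebesgue's lemma, there is $\lambda>0$ such that earlier tiles meeting a common set of diameter less than $\lambda$ have a common point. There are then at most $i-1+m$ of them. So property 2 holds as soon as the new tiles have diameter less than $\lambda$.

Take a finite $r$-dense set $V\subset T$ with $4r<\min(\lambda,\rho)$, and numbers $\beta_v\in[-r^2,r^2]$. The tile of $v$ consists of the points $x\in T$ at which $\|x-v\|^2+\beta_v$ is minimal over $V$. Its diameter is at most $4r$. Empty tiles are discarded.

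Let $H$ be one of the finitely many affine subspaces from the previous stage. Points of $H$ in the tiles of $v_0,\dots,v_q$ satisfy
$$\Lambda(x)=(\beta_{v_l}-\beta_{v_0})_{1\le l\le q},$$
where $\Lambda:H\to\mathbb R^q$ is affine and does not depend on $\beta$. If $\Lambda$ is onto, the solutions have codimension $q$ in $H$. Otherwise, there is no solution for almost every $\beta$. Almost every $\beta$ thus preserves the invariant. ∎

### B.2. Growing and pruning

In both proofs the family is simple, and $x_F$ denotes a fixed point of the tile $F$.

*Proof of Proposition 4.1.* Let $f$ be an $n$-head predictor satisfying (1), and let $\mathcal Y$ be the common finite support. On $\mathcal Y\times[0,\infty)$, define
$$\nu_x(\mathrm dy,\mathrm ds)=\mathbb 1\{s<\operatorname{dist}(y,f(x))^2\}\,P_x(\mathrm dy)\,\mathrm ds,\qquad S_a=\{(y,s):s\ge\|y-a\|^2\}.$$
The measures $\nu_x$ are atomless and depend continuously on $x$ in total variation. For every finite $Z$,
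$$\nu_x\Big(\bigcup_{a\in Z}S_a\Big)=\mathcal R(f(x),P_x)-\mathcal R(f(x)\cup Z,P_x).\tag{3}$$
Put $G(x)=\big(\mathcal R(f(x),P_x)-\mathcal R_K(P_x)\big)_+$. By (3), at each $x$ some $K$ sets $S_a$ cover a $\nu_x$-mass of at least $G(x)$.

Let $D=K+m+M$ and $\eta>0$. Choose $\rho$ so that $G(x)$ and every $\nu_x(B)$ vary by at most $\eta$ over distances at most $2\rho$. Apply Lemma B.4.

Round by round, we give each tile $F$ a point $a_F$ and a reservation $B_F\subset S_{a_F}$. We require $B_F$ to be disjoint from the reservations of the tiles of earlier rounds that meet $F$, and
$$\nu_{x_F}(B_F)=\big(G(x_F)/D-2\eta\big)_+.$$

If the right side is zero, take $B_F=\varnothing$ and any $a_F$. Otherwise, each of the fewer than $M+m$ reservations to be avoided has $\nu_{x_F}$-mass at most $G(x_F)/D$. Outside them, some $K$ sets $S_a$ still cover a mass of at least
$$G(x_F)-(M+m)G(x_F)/D=KG(x_F)/D.$$
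One of these sets has unreserved mass at least $G(x_F)/D$, and we choose $B_F$ inside it.

Each input lies in at most $M+m$ tiles. By Lemma B.2, some $(M+m)$-head predictor $g$ satisfies $a_F\in g(x)$ whenever $x\in F$.

Fix $x$, and select one tile containing $x$ in each round. These tiles meet, so their $M$ reservations are pairwise disjoint. Each has $\nu_x$-mass at least $G(x)/D-4\eta$. By (3),
$$\mathcal R(f(x)\cup g(x),P_x)-\mathcal R_K(P_x)\le\Big(1-\frac MD\Big)G(x)+4M\eta.$$
Finally, $G(x)\le(C-1)\mathcal R_K(P_x)+\delta$, and $\delta$ and $\eta$ are arbitrary. ∎

*Proof of Proposition 4.2.* By hypothesis and Lemma B.3, there is $Q_x=\sum_{i=1}^{K+s}\gamma_i(x)\delta_{f_i(x)}$, with continuous scores and heads, such that
$$W_2(P_x,Q_x)\le\sqrt C\,e_K(P_x)+\delta.$$
Put $E(x)=e_K(Q_x)$. Then $E(x)\le(1+\sqrt C)e_K(P_x)+\delta$.

Moving the mass of label $a$ to label $b$ costs $\kappa_{ab}(x)=\gamma_a(x)\|f_a(x)-f_b(x)\|^2$. Apply Lemma B.4 with $M=\lfloor s/4\rfloor-m$, taking tiles on which $E^2$ and all the $\kappa_{ab}$ vary by at most $\eta$.

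Round by round, we give each tile $F$ a pair of distinct labels $(a_F,b_F)$, disjoint from the pairs of the earlier tiles that meet $F$. Those pairs use at most $2(M+m)\le s/2$ labels, so at least $K+s/2$ labels are free.

To choose the pair, work at $x_F$. Let $O$ be an optimal $K$-point set for $Q_{x_F}$, and put $c_i=\gamma_i\operatorname{dist}(f_i,O)^2$. Since $\sum_ic_i=E^2$, the $K+1$ free labels with the smallest $c_i$ all satisfy $c_i\le2E^2/s$. Two of them have a common nearest point in $O$. Name them $a_F$ and $b_F$, with $\gamma_{a_F}\le\gamma_{b_F}$. Then
$$\kappa_{a_Fb_F}(x_F)\le2c_{a_F}+2c_{b_F}\le8E(x_F)^2/s.$$

Declare $a_F$ *removed* at $x$ if $F$ is the only tile of its round containing $x$. Each label is removed on an open set. At every $x$, at least $M-m$ rounds have a unique tile containing $x$, and the pairs of these tiles are disjoint. Hence at least $M-m$ labels are removed, and none of their partners $b_F$ is removed.

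Moving each removed mass to its partner has total cost at most
$$M\big(8E(x)^2/s+9\eta\big)\le2E(x)^2+3s\eta.$$
The set $Z(x)$ of remaining hypotheses therefore satisfies
$$e(Z(x),P_x)\le\big(\sqrt C+\sqrt2(1+\sqrt C)\big)e_K(P_x)+3\delta+\sqrt{3s\eta}.$$
The coefficient of $e_K$ is at most $4\sqrt C$. Each label remains on a closed set, so Lemma B.2 gives a predictor containing $Z(x)$ with $K+s-(M-m)$ heads. ∎

*Proof of the upper bound in Proposition 5.2.* The bound $m+1$ is (2). For the other one, start from Proposition 4.3. Apply Proposition 4.1 with $M=\lceil\sqrt K\rceil$ a total of
$$\left\lceil\frac{\ln(30/\varepsilon)}{\ln\big(1+M/(K+m)\big)}\right\rceil$$
times. This reaches ratio $1+\varepsilon$ and adds $(1+o(1))K\ln(30/\varepsilon)$ heads. It remains to note that $39+\ln30<43$. ∎

### B.3. The exact threshold

**Lemma B.5 (Connectivity).** *Let $A\subset\mathbb R^d$ be finite, let $O\in\Delta(A)$ have at most $K$ atoms, and let $r>0$. Put*
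$$\mathcal S=\{Q\in\Delta(A):|\operatorname{supp}Q|\le K+m,\ W_2(Q,O)<r\}.$$
*For $1\le j\le m$, every continuous map $u\mapsto Q_u$ from the sphere $S^{j-1}$ to $\mathcal S$ is null-homotopic in $\mathcal S$.*

*Proof.* Let $\Pi$ be the polytope of measures on $\operatorname{supp}O\times A$ with first marginal $O$. It is a product of at most $K$ simplices. A point in a face of dimension at most $m$ thus has at most $K+m$ positive entries. Let $c(\pi)$ be the quadratic transport cost of $\pi$, which is linear, and let $\mu(\pi)$ be its second marginal.

*Step 1: lifting.* Let $\pi_u$ be the unique minimizer of $c(\pi)+\eta\|\pi\|_2^2$ subject to $\mu(\pi)=Q_u$. The feasible set is continuous in $Q_u$ for the Hausdorff distance. Indeed, gluing a plan with a maximal coupling of $Q_u$ and $Q_{u'}$ changes it by at most $\|Q_u-Q_{u'}\|_1$ in $\ell^1$. Hence $u\mapsto\pi_u$ is continuous.

For small $\eta$, compactness gives $\theta<r^2$ with $c(\pi_u)<\theta$ for all $u$. We may assume that $\theta$ is not the cost of a vertex of $\Pi$.

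*Step 2: retracting.* Let $\Pi_\theta=\{\pi\in\Pi:c(\pi)<\theta\}$, and let $\Gamma$ be the union of the faces of $\Pi$ contained in $\Pi_\theta$. Any other face $F$ has a relative interior point $p$ with $c(p)>\theta$. Pushing $F\cap\Pi_\theta$ radially away from $p$, onto $\partial F$, does not increase $c$.

Treating these faces in order of decreasing dimension gives a deformation retraction of $\Pi_\theta$ onto $\Gamma$. Since $\Pi_\theta$ is convex, $\Gamma$ is contractible. Its $m$-skeleton is therefore $(m-1)$-connected.

*Step 3: contracting.* Apply this retraction to $u\mapsto\pi_u$, and then push the result into the $m$-skeleton of $\Gamma$ by cellular approximation. In the standard construction, the map is perturbed inside an open face so as to miss a point, and is then pushed to the boundary of that face (Hatcher, 2002, proof of Theorem 4.8).

During both homotopies, no point leaves a closed face that contains it. Supports can only shrink, so the second marginals stay in $\mathcal S$. Finally, contract the map inside the $m$-skeleton of $\Gamma$, which $\mu$ also sends into $\mathcal S$. ∎

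*Proof that $K+m$ heads achieve ratio $(2m+1)^2$.* Consider a simple family. Subdivide $T$ so that $P_x$ varies by at most $\delta$ on each simplex. For each simplex $\sigma$, choose $x_\sigma\in\sigma$ and a measure $O_\sigma$ with at most $K$ atoms such that $W_2(O_\sigma,P_{x_\sigma})=e_K(P_{x_\sigma})$. Let $A$ be the union of the supports of the $O_\sigma$.

We construct a continuous map $x\mapsto Q_x\in\Delta(A)$, with at most $K+m$ atoms everywhere, such that on the $j$-skeleton
$$W_2(Q_x,P_x)\le(2j+1)e_K(P_x)+c_j\delta.\tag{4}$$
Here $c_j$ depends only on $j$.

At a vertex $v$, take $Q_v=O_v$. On the boundary of a $j$-simplex $\sigma$, the induction hypothesis gives
$$W_2(Q_x,O_\sigma)<2j\,e_K(P_{x_\sigma})+(c_{j-1}+2j+1)\delta.$$
Lemma B.5 extends $Q$ over $\sigma$ with the same bound and at most $K+m$ atoms. The triangle inequality gives (4).

For $0<\eta\le1/|A|$, apply Lemma B.2 to the closed sets $\{x:Q_x(a)\ge\eta\}$, $a\in A$. The resulting $(K+m)$-head predictor contains every atom of mass at least $\eta$, and there is at least one such atom. Hence
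$$e(f(x),Q_x)\le\operatorname{diam}(A)\sqrt{|A|\eta},$$
which is at most $\delta$ for small $\eta$. Together with (4), this proves the claim. ∎

### B.4. Lower bounds

Let $\mathcal X=\mathbb{RP}^m$, whose points are the pairs $x=\{\pm u\}$ with $u\in S^m\subset\mathbb R^{m+1}$. Fix a unit vector $b$. Let $Q^\star_x$ be the uniform measure on the $K$ *modes*
$$u,\quad-u,\quad3b,\quad6b,\quad\dots,\quad3(K-2)b.$$
Distinct modes are at distance at least $2$.

**Lemma B.6.** *If $N<K+m$, then for every $N$-head predictor there is an input at which some mode is at distance at least $1$ from all heads.*

*Proof.* Suppose not. For a mode $y$ at the input $x$, define $a(y)\in\mathbb R^N$ by $a_i(y)=(1-\|f_i(x)-y\|)_+$. These $K$ vectors are nonzero and have disjoint supports. They span a subbundle of rank $K$ of the trivial bundle $\mathbb R^N$ over $\mathbb{RP}^m$.

The vectors $a(3kb)$ and $a(u)+a(-u)$ are $K-1$ independent sections. The remaining vector $a(u)-a(-u)$ is odd in $u$, so it spans a copy of the tautological line bundle.

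By the Whitney product formula, the orthogonal complement has total Stiefel–Whitney class $(1+w)^{-1}=1+w+\dots+w^m$, where $w$ generates $H^1(\mathbb{RP}^m;\mathbb Z/2)$ (Milnor and Stasheff, 1974, §4). Since $w^m\ne0$, the rank $N-K$ of the complement is at least $m$. This is a contradiction. ∎

For this family $\mathcal R_K\equiv0$, whereas a missed mode contributes at least $1/K$ to the error. Hence $N(K,m,C)\ge K+m$ for every $C$. This completes the proof of Proposition 5.1.

*Proof of the lower bound in Proposition 5.2.* We may assume $3j\varepsilon<1$. Let $\mathcal X$ be the simplex of probability vectors $(x_0,\dots,x_j)$, and put $s_\alpha=x_\alpha/\max_\beta x_\beta$. Let $(b_{\alpha,i})$, with $0\le\alpha\le j$ and $1\le i\le K$, be the standard basis of $\mathbb R^{(j+1)K}$. Let $P_x$ be the law of
$$Y=\sum_{\alpha=0}^js_\alpha\,b_{\alpha,I_\alpha},$$
where the $I_\alpha$ are independent and uniform on $\{1,\dots,K\}$.

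Suppose that a predictor $f$ with $N\le(j+1)K$ heads satisfies (1) with $C=1+\varepsilon$. If more heads are needed, there is nothing to prove.

*Step 1: the required gain.* Define the gain
$$\mathcal G=\|Y\|^2-\min_k\|Y-f_k(x)\|^2=\max_k\big(2\langle f_k(x),Y\rangle-\|f_k(x)\|^2\big).$$
We have $\|Y\|^2=\|s\|^2\le j+1$. Using the $K$ basis vectors of a block with $s_\alpha=1$ shows that $\mathcal R_K(P_x)\le\|s\|^2-1\le j$. Therefore
$$\mathbb E\,\mathcal G\ge1-j\varepsilon-\delta.\tag{5}$$

*Step 2: the possible gain.* Say that a hypothesis $z$ *claims* the coordinate $(\alpha,i)$ if $z_{\alpha,i}>\|z\|/\sqrt2$. A hypothesis claims at most one coordinate. If $n_\alpha(x)$ coordinates are claimed in block $\alpha$, then $\sum_\alpha n_\alpha(x)\le N$. The probability that no nonzero coordinate of $Y$ is claimed is
$$p(x)=\prod_{\alpha:\,x_\alpha>0}\Big(1-\frac{n_\alpha(x)}K\Big).$$

The zero hypothesis gains nothing. A nonzero hypothesis with direction $u=z/\|z\|$ gains at most $\langle u,Y\rangle_+^2$.

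Let $\eta=K^{-1/5}$, and take $K$ large enough that $j\eta\le1/2$. At most $\eta^{-2}$ coordinates of $u$ exceed $\eta$. The probability that, for some head, two of the indices $(\alpha,I_\alpha)$ are such coordinates is at most $N\eta^{-4}K^{-2}\le(j+1)\eta$. On this event we use $\mathcal G\le j+1$.

Outside this event, every head satisfies $\langle u,Y\rangle\le1+j\eta$. If moreover no nonzero coordinate of $Y$ is claimed, then $\langle u,Y\rangle\le1/\sqrt2+j\eta$. It follows that
$$\mathbb E\,\mathcal G\le1-\tfrac12p(x)+\big(3j+(j+1)^2\big)\eta.$$
Comparing with (5), we obtain $p(x)\le3j\varepsilon$ for all $x$, once $K$ is large and $\delta$ is small.

*Step 3: an input at which all blocks are claimed.* Put
$$U_\alpha=\Big\{x:\ x_\alpha>0,\ \ n_\alpha(x)\ge K\big(1-(3j\varepsilon)^{1/(j+1)}\big)\Big\}.$$
These sets are open, since claiming is an open condition. They cover the simplex, by the bound on $p(x)$.

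A partition of unity subordinate to $(U_\alpha)$ maps the simplex to itself and each face into itself. It thus has degree one and is onto. A preimage of the barycenter lies in every $U_\alpha$. At this input,
$$N\ge\sum_\alpha n_\alpha\ge(j+1)K\big(1-(3j\varepsilon)^{1/(j+1)}\big).\qquad∎$$

### B.5. Distribution estimation

*Proof of Proposition 5.3.*

**Part 1.** A Voronoi cell is convex and contains its hypothesis, so each ray from the hypothesis meets it in an initial segment. Truncation therefore does not increase the second moment $dh^2$ of the kernel about the hypothesis. Hence Voronoi-WTA is within $h\sqrt d$ of $\sum_k\gamma_k\delta_{f_k}$ in $W_2$. Lemma B.3 concludes.

**Part 2.** Since $\mathcal R_K(Q_x)=0$, Proposition 5.1 and Lemma B.3 give $Q'_x=\sum_{k\le K+m}\gamma_k(x)\delta_{f_k(x)}$ with $W_2^2(Q_x,Q'_x)\le2\sigma^2\delta$. Joint convexity of the divergence, applied along an optimal coupling, yields
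$$\mathrm{KL}(Q_x*\varphi_\sigma\,\|\,Q'_x*\varphi_\sigma)\le\frac{W_2^2(Q_x,Q'_x)}{2\sigma^2}\le\delta.$$

For Voronoi-WTA, use the same heads, uniform scores and $h=\sigma$. Each truncated kernel is divided by a mass of at most one. The expected negative log-likelihood is thus at most
$$\ln(K+m)+\tfrac d2\ln(2\pi\sigma^2)+\frac{\mathcal R(f(x),P_x)}{2\sigma^2}.$$
We have $\mathcal R(f(x),P_x)\le d\sigma^2+2\sigma^2\delta$, and the entropy of $P_x$ is at least $\frac d2\ln(2\pi\sigma^2)+\frac d2$. Subtracting gives the claim.

**Part 3.** Take $Q=Q^\star$, with an input and a missed mode given by Lemma B.6. Let $B$ be the ball of radius $r=\sigma\ln(1/\sigma)$ around this mode. Then $P_x(B)\ge1/K-o(1)$.

In each of the three estimators, every component has a density that is nonincreasing along rays from its location. This location is at some distance $\ell\ge1$ from the mode, so $B$ lies in the shell of radii $\ell\pm r$ around it. In polar coordinates, the component gives this shell a mass of at most
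$$1-\Big(\frac{\ell-r}{\ell+r}\Big)^d\le2dr.$$
Hence $\hat P_x(B)\le2dr$. The data-processing inequality gives
$$\mathrm{KL}(P_x\|\hat P_x)\ge P_x(B)\ln\frac1{2dr}-\ln2,$$
which is the stated bound. ∎

### B.6. Lipschitz predictors

*Proof of Proposition 5.4.*

**Part 1.** A smooth triangulation identifies $\mathcal X$ with a finite complex by a bi-Lipschitz map. Subdivide it so that $P_x$ varies by at most $\eta$ on each simplex. On the $j$-skeleton, choose an $N$-head predictor $g$ with ratio $C$ and slack $\eta$. By uniform approximation, we may take $g$ Lipschitz.

Let $\lambda_v(x)$ be the barycentric coordinates of $x$, and let $\lambda^*(x)$ be the $(j+2)$-th largest of them. Put $u_v(x)=(\lambda_v(x)-\lambda^*(x))_+$. The map $u$ is Lipschitz and has at most $j+1$ nonzero entries. When $u\ne0$, the point $u/\|u\|_1$ lies in the $j$-skeleton, in a common simplex with $x$. For $0<\tau<1$, define
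$$f(x)=\frac{\|u\|_1\,g(u/\|u\|_1)}{\max(\|u\|_1,\tau)},$$
with value zero where $u=0$.

The numerator is Lipschitz and is $O(\|u\|_1)$. So $f$ is bounded uniformly in $\tau$ and is $O(1/\tau)$-Lipschitz.

Where $\|u\|_1\ge\tau$, inequality (1) holds if $\eta$ was chosen small enough. Where $\|u\|_1<\tau$, the $j+2$ largest barycentric coordinates lie within $\tau$ of each other. This set has volume $O(\tau^{j+1})$. Take $\tau$ proportional to $1/L$.

**Part 2.** Let $\mathcal X=\mathbb{RP}^{j+1}\times(S^1)^{m-j-1}$, with the family $Q^\star$ on the first factor. By Lemma B.6, every slice $\mathbb{RP}^{j+1}\times\{z\}$ contains an input at which some mode is at distance at least $1$ from all $K+j$ heads.

Locally, the modes are $1$-Lipschitz functions of the input. On the ball of radius $1/(4L)$ around this input in the slice, the distance therefore stays at least $1/2$, and the error is at least $1/(4K)$. This ball has $(j+1)$-dimensional volume of order $L^{-(j+1)}$. Integrating over $z$ concludes. ∎
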